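\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\Gmax}{G_{\mathrm{max}}}
\newcommand{\dmax}{\delta_{\mathrm{max}}}

\begin{document}

\title{Coded versus Uncoded Caches in the Plane:\\ A Comparison without Calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is spread over caches in the plane. Each cache stores either a random part of the file or a random linear combination of its parts. Altman, Avrachenkov and Goseling showed that the coded allocation never has the larger expected retrieval cost, for any placement, any finite field and any bounded cost that increases with distance. Their model takes the combination in the nearest cache to be nonzero, a convention that cannot be dropped. We give a short, self-contained proof of this theorem in the same generality. It views a coded symbol as an uncoded symbol plus a random mask, and it rests on one dimension count. It uses no theory of stochastic orders, no waiting-time distributions and no inequality involving the field size. We also shorten the derivation of the same authors' waiting-time formulas for Poisson placements.
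\end{abstract}

\section{Introduction}

Suppose that a client wants a file of $k$ symbols and that each of the caches around it has room for one symbol. The farther away a cache is, the more it costs to use. In the \emph{uncoded} strategy each cache stores a symbol of the file chosen at random. In the \emph{coded} strategy it stores a random linear combination of the symbols over the field $\FF_q$. The main theorem of Altman, Avrachenkov and Goseling~\cite[Theorem~1]{AAG13} says that, if the nearest cache holds a nonzero combination, the expected cost with coding is at most the expected cost without it. This is so even for small $q$, when linear dependencies are frequent.

An example with two symbols shows the idea of our proof. Let the nearest cache hold $M_1$. Without coding, the next cache holds $M_1$ or $M_2$, so one of its two possible contents is useful. Now add the same mask $X=\alpha M_1+\beta M_2$ to both. Whatever $\alpha$ and $\beta$ are, at least one of
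\[
X+M_1, \qquad X+M_2
\]
still involves $M_2$. Hence no mask does any harm. But a uniformly random mask turns the uncoded cache into a coded one. For general $k$, the same observation lets us generate both allocations together, so that the caches contacted by the uncoded client also suffice for the coded client.

The proof in~\cite[Appendix~A]{AAG13} has four steps. It invokes Veinott's criterion for the stochastic ordering of random vectors~\cite{Veinott}, \cite[Theorem~3.3.7]{MS}. It computes, for each strategy, the geometric distribution of the gap between useful caches. It compares the parameters, which requires $q^{r-k}\leq r/k$ for $1\leq r<k$. Finally, it turns this into an ordering of the conditional distributions. The proof given here needs none of these steps and quotes nothing beyond elementary linear algebra. Its ingredients are classical. Building a coupling one step at a time is a standard method~\cite{Lindvall}, which also underlies Veinott's criterion. The mask is the one-time pad~\cite{Shannon}, and the dimension count is the one in the Steinitz exchange lemma. Our contribution is to combine them so that nothing is left to compute.

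The theorem also appears in~\cite{AAG14}, and in~\cite{ABG} it motivates the use of coding for a catalog of files. Earlier comparisons of coded and uncoded schemes, without geometry, were made for storage in~\cite{ADMK} and for gossip in~\cite{DMC}. More recently, it was shown in~\cite[Theorem~IV.1]{Gross} that sampling nonzero vectors uniformly minimizes the expected time to reach full rank; see also~\cite{Kong}. In~\cite[Theorem~5.1]{Kov} a concavity argument shows that uniform sampling from a transitive matroid stochastically maximizes the rank of a fixed number of samples. These results allow any competing sampling distribution, which ours does not. On the other hand, they concern one retrieval distance at a time and, in our setting, exclude the zero vector at every cache. A general cost depends on all $k$ distances jointly.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the comparison theorem and the waiting-time formulas of~\cite{AAG13}, and Section~\ref{sec:discussion} comments on the argument. The two proofs are in the appendices.

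\section{Model and problem statement} \label{sec:model}

\subsection{System}
The model is that of~\cite{AAG13}. The caches are numbered so that their distances to the client satisfy $D(1)\leq D(2)\leq\cdots$. For $\II=(I_1,\dots,I_k)$ write $D(\II)=(D(I_1),\dots,D(I_k))$. The file is $M=(M_1,\dots,M_k)\in\FF_q^k$, where $k\geq1$ and $q$ is any prime power. The contents of the caches are chosen independently of their positions.

\subsection{Strategies}

\subsubsection{Uncoded}
Cache $n$ stores $M_{L_n}$, where the labels $L_1,L_2,\dots$ are independent and uniform on $\{1,\dots,k\}$. Call a cache \emph{new} if no earlier cache has its label. Almost surely there are $k$ new caches, and the client contacts these. Their indices $1=I^p_1<\dots<I^p_k$ form the vector $\II^p$.

\subsubsection{Random linear coding}
Cache $n$ stores the inner product of $M$ and $c_n$, where $c_1,c_2,\dots$ are independent and uniform on $\FF_q^k$. The client contacts every cache whose vector is outside the span of the earlier vectors. Its $i$-th part therefore comes from cache
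\begin{equation} \label{eq:Ic}
I^c_i=\min\{n:\ \operatorname{rank}(c_1,\dots,c_n)\geq i\}.
\end{equation}
These indices form the vector $\II^c$.

In~\cite{AAG13} the nearest cache always supplies the first of the $k$ independent combinations: both the description of the strategy and the proof take $I^c_1=1$. This amounts to conditioning on $c_1\neq0$, and we write the condition explicitly. All other vectors may be zero.

\subsection{Performance measures}
A cost measure is a function $G:[0,\infty)^k\to[0,\Gmax]$ of the distances to the contacted caches. It is \emph{increasing} if it is nondecreasing in each argument. If there are only finitely many caches, we append fictitious ones at infinite distance and charge $\Gmax$ whenever one of them is needed. The extended cost is still increasing.

One example is the waiting time, or energy consumption,
\[
W(\delta_1,\dots,\delta_k)=\sum_{i=1}^k\min\{\delta_i,\dmax\}^a,
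\]
with parameters $a>0$ and $\dmax>0$.

\section{Results} \label{sec:results}

\subsection{General cost measures}

The first result is the main theorem of~\cite{AAG13}.

\begin{theorem} \label{th:main}
For every placement of the caches, every $k$ and $q$, and every bounded increasing cost measure $G$,
\[
\EE\left[G(D(\II^c))\,\middle|\,c_1\neq0\right]\leq\EE\left[G(D(\II^p))\right].
\]
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. Averaging over the positions extends the theorem to random placements. It also holds if zero vectors are excluded at every cache, because redrawing the zero vectors cannot lower any rank in~\eqref{eq:Ic}.

The next statement shows that the convention $c_1\neq0$ is needed, and what remains true without it.

\begin{corollary}
For every placement and every increasing $G$ with values in $[0,\Gmax]$, the unconditional cost satisfies
\[
\EE\left[G(D(\II^c))\right]\leq(1-q^{-k})\,\EE\left[G(D(\II^p))\right]+q^{-k}\Gmax .
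\]
For every $k$ and $q$ there is an example in which equality holds and the uncoded strategy is strictly cheaper.
\end{corollary}
\begin{IEEEproof}
The event $c_1=0$ has probability $q^{-k}$. Bound the cost by $\Gmax$ on this event and use Theorem~\ref{th:main} on its complement. For the example, take infinitely many caches with $D(1)<D(2)$, and let $G$ be the indicator of $\delta_1>D(1)$, with $\Gmax=1$. The uncoded cost is $0$ and the expected coded cost is $q^{-k}$.
\end{IEEEproof}

\subsection{Waiting time}

The other result that is proved in an appendix of~\cite{AAG13} evaluates $W$ for a Poisson placement. Let $W^p=\EE[W(D(\II^p))]$. Let $W^c_{\mathrm{min}}=\EE[W(D(1),\dots,D(k))]$ be the expected cost of using the $k$ nearest caches, which is a lower bound for the coded strategy. As usual, $\gamma(s,x)$ and $\Gamma(s,x)$ are the integrals of $z^{s-1}e^{-z}$ over $[0,x]$ and $[x,\infty)$, respectively.

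\begin{theorem}[{\cite[Theorem~3]{AAG13}}] \label{th:w}
Suppose that the caches form a homogeneous Poisson process of intensity $\lambda$. Put $b=1+a/2$ and $d=\lambda\pi\dmax^2$. Then
\begin{align*}
W^p&=\frac{k^b\gamma(b,d/k)+kd^{b-1}e^{-d/k}}{(\lambda\pi)^{b-1}},\\
W^c_{\mathrm{min}}&=\frac{1}{(\lambda\pi)^{b-1}\,b\,\Gamma(k)}\Big[\gamma(k+b,d)\\
&\qquad+bd^{b-1}\Gamma(k+1,d)-(b-1)d^b\Gamma(k,d)\Big].
\end{align*}
\end{theorem}

The derivation in~\cite{AAG13} uses three lemmas on incomplete Gamma functions, one of them proved by induction on $k$. Appendix~\ref{app:w} replaces them by one exchange of integrals. It is independent of Theorem~\ref{th:main}.

\section{Discussion} \label{sec:discussion}

The proof of Theorem~\ref{th:main} explains why the field size does not matter. Uniformity of the mask is used only to recognize the result as random linear coding, while the comparison itself holds for each mask separately. To be precise, let $e_1,\dots,e_k$ be the unit vectors over any field. Let $c_1=e_1$ and $c_n=x_n+e_{T_n}$ for $n\geq2$, where the $x_n$ are arbitrary fixed vectors and the $T_n$ are independent and uniform on $\{1,\dots,k\}$. The construction in Appendix~\ref{app:main}, with $u_t=e_t$ and $x=x_n$, shows that the expected cost is at most that of the uncoded strategy. In this family of allocations, therefore, no choice is worse than using no masks at all.

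\appendices

\section{Proof of Theorem~\ref{th:main}} \label{app:main}

We generate the labels and the vectors together, one cache at a time. Draw a uniform label $L_1$ and a uniform nonzero vector $c_1$. Extend $u_1=c_1$ to a basis $u_1,\dots,u_k$ of $\FF_q^k$.

Let $n\geq2$. Suppose that $r$ of the first $n-1$ caches are new, and let $V$ be the span of the vectors of these $r$ caches. Cache~$1$ is new, so $u_1\in V$. Draw a mask $x\in\FF_q^k$ uniformly, independently of the past, and write the vectors
\[
x+u_1,\quad x+u_2,\quad\dots,\quad x+u_k
\]
on $k$ cards. The cards and $V$ together span $\FF_q^k$, because
\[
u_t=(x+u_t)-(x+u_1)+u_1 .
\]
Since $\dim V\leq r$, at least $k-r$ cards lie outside $V$. We can therefore write the labels $1,\dots,k$ on the cards, one on each, so that the $k-r$ labels not yet seen are on cards outside $V$. Now pick a card uniformly, independently of everything so far, and let $L_n$ and $c_n$ be its label and its vector.

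Condition on the first $n-1$ steps. Whichever mask is drawn, $L_n$ is uniform, since each label is on one card. Whichever card number $t$ is picked, $c_n=x+u_t$ is uniform, since $x$ is. Hence $(L_n)$ is distributed as the uncoded allocation, and $(c_n)$ as the coded allocation given $c_1\neq0$.

By construction, the vector of each new cache is outside the span of the vectors of the earlier new caches. Thus caches $I^p_1,\dots,I^p_i$ hold $i$ linearly independent vectors, and~\eqref{eq:Ic} gives $I^c_i\leq I^p_i$ for every $i$. As $D$ and $G$ are nondecreasing, $G(D(\II^c))\leq G(D(\II^p))$ almost surely. Taking expectations proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:w}} \label{app:w}

Put $S_i=\lambda\pi D(i)^2$ and $f(s)=\min\{s,d\}^{b-1}$, so that contacting cache $i$ costs $f(S_i)/(\lambda\pi)^{b-1}$. The number of indices $j$ with $S_j\leq s$ is Poisson with mean $s$. Hence
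\[
P(S_i>s)=p_1(s)+\dots+p_i(s),\qquad p_j(s)=\frac{s^{j-1}e^{-s}}{\Gamma(j)},
\]
and differentiation shows that $S_i$ has density $p_i$.

\subsection{Uncoded strategy}
As in~\cite{AAG13}, we use that the caches with a given label form a Poisson process of intensity $\lambda/k$. If $\delta$ is the distance to the nearest of them, then $\lambda\pi\delta^2$ is distributed as $kS_1$. Summing over the labels gives
\begin{align*}
(\lambda\pi)^{b-1}W^p&=k\int_0^\infty f(ks)e^{-s}\,\mathrm{d}s\\
&=k^b\gamma(b,d/k)+kd^{b-1}e^{-d/k}.
\end{align*}

\subsection{Random linear coding strategy}
The densities of $S_1,\dots,S_k$ add up to $P(S_k>s)$. By Fubini's theorem,
\begin{align*}
(\lambda\pi)^{b-1}W^c_{\mathrm{min}}&=\int_0^\infty f(s)P(S_k>s)\,\mathrm{d}s\\
&=\EE\left[\int_0^{S_k}f(s)\,\mathrm{d}s\right].
\end{align*}
The inner integral equals $S_k^b/b$ if $S_k\leq d$, and $d^{b-1}S_k-(b-1)d^b/b$ otherwise. Integrating these three terms against $p_k$ gives the three terms in the statement. \hfill$\blacksquare$

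\end{document}
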